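# Exact zeros of the Cauchy noise loss: the sharp range of weights for dimensionality recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayase proposed estimating the rank and the noise power of a signal-plus-noise model from one $p\times d$ sample by minimizing the Cauchy noise loss with an $L^1$ term of weight $\xi$. We ask how many coordinates of the minimizer are exactly zero. Let $\xi=d^{-\alpha}$ and let $p/d$ converge. On a class of signals containing pure noise and those of the original experiments, the number of nonzero coordinates equals the rank up to $o(d)$ if and only if $1<\alpha<11/4$. The noise power is unknown, the rank may be any fraction of $d$ below one, and the signal may lie entirely inside the noise spectrum. For $\alpha\ge 11/4$, pure noise is assigned a rank above $d/3$ with nonvanishing probability.

The noise power has a different threshold. For $1<\alpha<3$ it is estimated at the rate $(\log d)^{-2}$, which we prove to be minimax optimal. For $\alpha>3$ the estimate is inconsistent.

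## 1. Introduction

Suppose that we observe one matrix $Y=A+\sigma Z$, where $Z$ is a $p\times d$ Ginibre matrix and both $A$ and $\sigma$ are unknown. The usual estimates of $\operatorname{rank}A$ count singular values of $Y$ outside the noise spectrum. When the signal is weak and its rank is proportional to $d$, the spectrum has no gap at which to start counting, and its bulk no longer reveals $\sigma$ directly.

**Dimensionality Recovery.** Hayase [9] fits the whole spectrum instead. Let $\nu$ be the spectral distribution of $Y^*Y$. Let $\mu^\Box(a,\sigma)$ be the spectral distribution of the free deterministic equivalent (FDE) of the model whose signal has singular values $a=(a_1,\dots,a_d)$. The method minimizes
$$H_\gamma(\nu,\mu^\Box(a,\sigma))+\xi\|a\|_1, \tag{1.1}$$
where $H_\gamma$ is the cross-entropy after both measures are perturbed by a Cauchy noise of scale $\gamma$. The rank is read off from the coordinates that have not been shrunk to zero. In the experiments of [9, §6.2] this works even for rank $0.8d$.

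**Exact Zeros.** Does the minimizer of (1.1) really have the rank of $A$? A good spectral fit does not settle this, since replacing every zero by a tiny positive number hardly changes the fit.

The answer depends on $\xi$ through an unexpected exponent. The moments of $\nu$ fluctuate on the scale $1/d$. One direction of fluctuation cannot be explained by any signal of rank at most $d/3$. It can be explained by lowering $\sigma^2$ by about $d^{-1/2}$ and giving all $d$ singular values a size of about $d^{-1/4}$. This gains $d^{-2}$ in cross-entropy and costs $\xi d^{3/4}$, so it pays when $\xi\le d^{-11/4}$. The main work of this paper is to show that no other way of destroying the zeros is cheaper.

**Our Contribution.** The first result is that dimensionality recovery with $\xi=d^{-\alpha}$ is consistent exactly for $1<\alpha<11/4$. The choice $d=50$, $\xi=10^{-3}$ of [9] corresponds to $\alpha\approx1.77$.

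The second is the minimax rate $(\log d)^{-2}$ for the noise power at proportional rank. The minimizer of (1.1) attains it for $1<\alpha<3$, and the exponent $3$ cannot be increased.

The third is that the $L^1$ term also merges singular values. Every local minimizer has only $O(\log d)$ distinct coordinates.

## 2. Related Work

In [9] the determination gap is shown to vanish, while dimensionality recovery is studied experimentally. Whether the $L^1$ term is needed is left open there. Identifiability of the FDE model in fixed dimension is proved in [10]. Deconvolution of this model goes back to Ryan and Debbah [19], and its limiting spectral equation is due to Dozier and Silverstein [7].

Earlier guarantees for the rank use strong signals or a known signal strength. Nakajima, Tomioka, Sugiyama and Babacan [17] prove perfect recovery by variational Bayes for sufficiently low rank and large signals. Loubaton and Vallet [16] treat separated spectra. Jung, Chung and Lee [13] estimate the number of weak spikes of known strength. Bach [1] proves rank consistency of the trace norm penalty for least squares in fixed dimension.

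For signals of arbitrary rank, the closest work is that of Thépaut and Verzelen [21], which builds on Kong and Valiant [14]. They obtain the minimax rate $1/\log d$ for the singular values when the noise power is known, and they estimate effective ranks. We obtain the same rate with unknown noise power, and we estimate the rank itself. Noise estimators that fit a Marchenko–Pastur law, such as that of [20], are designed for low rank.

We borrow several ideas. Counting atoms through the zeros of a holomorphic gradient is the method of Polyanskiy and Wu [18] for mixture models. Our minorant of $\sqrt y$ is a holomorphic version of the Hermite interpolants of Chebyshev–Markov–Stieltjes theory [15]. The stability step in Lemma 5.4 follows Haagerup and Thorbjørnsen [8]. The minimax lower bound uses moment matching, as in [5, 21]; see [6] for the analogous problem for sparse vectors.

## 3. Random Matrix Model and Estimator

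**Basic Notation.** Fix $\gamma,M>0$. Let $p\ge d$, and suppose that $c:=p/d\to c_\infty\in[1,\infty)$ as $d\to\infty$. The entries of $Z$ are independent centered real ($\beta=1$) or complex ($\beta=2$) Gaussian variables of variance $1/d$. We assume $\|A\|\le M$ and $0<\sigma\le M$, and we write
$$t=\sigma^2,\qquad r=\operatorname{rank}A,\qquad k=\log d .$$
We denote by $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$ the Cauchy transform, by $m_j(\mu)$ the moments, and by $P_\gamma$ the Cauchy density of scale $\gamma$. The letters $C$ and $b$ denote large and small positive constants independent of $d$, which may change from line to line.

For $a\in[0,M]^d$ put $\rho_a=d^{-1}\sum_j\delta_{a_j^2}$ and $T_s\rho_a=\mu^\Box(a,\sqrt s)$. Thus $T_s\rho_a$ is the distribution of $(A'+\sqrt s\,\mathsf C)^*(A'+\sqrt s\,\mathsf C)$, where $A'$ has singular values $a$ and $\mathsf C$ is a $p\times d$ matrix of free circular elements of variance $1/d$.

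Let $\rho_*$ be the spectral distribution of $A^*A$, and let $\mu_*=T_t\rho_*$. Fix $L\ge M^2(3+\sqrt{c_\infty})^2$. For large $d$, all $T_s\rho_a$ with $s\le M^2$ are supported in $[0,L]$. So is $\nu$, with probability tending to one.

**Definition 3.1** (Estimator). Let $D(\nu,\mu)$ be the Kullback–Leibler divergence of $P_\gamma*\nu$ from $P_\gamma*\mu$. Put $\lambda=d\xi$ and $N(\rho)=\int\sqrt y\,\rho(dy)$. Up to a term independent of the parameters, (1.1) equals
$$J(a,s)=D(\nu,T_s\rho_a)+\lambda N(\rho_a),\qquad (a,s)\in[0,M]^d\times[0,M^2].$$
We denote by $(\hat a,\hat s)$ any global minimizer, and we set
$$\hat r=\#\{j:\hat a_j\neq0\},\quad \hat\rho=\rho_{\hat a},\quad \hat\mu=T_{\hat s}\hat\rho,\quad \hat D=D(\nu,\hat\mu).$$

**Definition 3.2** (Regular signals). A sequence of signals is *regular* if there are $\kappa>0$ and a set $E\subset(0,M^2]$, which is a finite union of points and closed intervals, such that for large $d$:

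1. $r\le(1-\kappa)d$;
2. every nonzero eigenvalue of $A^*A$ lies within distance $d^{-\kappa}$ of $E$;
3. $\rho_*(I)\ge k^{-1/\kappa}$ for every interval $I\subset E$ of length $k^{-3}$.

The signal $A=0$ is regular, with $E=\emptyset$. Subject to (1), so are signals with singular values in a fixed finite set. So also, almost surely, are signals of proportional rank with nonzero singular values drawn uniformly from $[\lambda_{\min},1]$, as in [9]. No relation between $\lambda_{\min}>0$ and $\sigma$ is required.

## 4. Main Theorems

Let $\xi=d^{-\alpha}$. "With high probability" means with probability tending to one, simultaneously for all global minimizers. The proofs are given in Section 5.

**Theorem 4.1** (Rank). *Fix $\sigma$.*

1. *If $1<\alpha<11/4$ and the signals are regular, there is $b>0$ such that $|\hat r-r|\le d^{1-b}$ with high probability.*
2. *If $\alpha\ge11/4$ and $A=0$, then $\liminf_{d}\mathbb P(\hat r>d/3)>0$.*
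3. *If $\alpha\le1$, there is $b>0$ such that $\hat r=0$ with high probability whenever $\|A\|\le b$.*

**Theorem 4.2** (Noise power). *Fix $\kappa\in(0,1)$. Let $\mathcal S$ be the set of all $(A,\sigma)$ with $\|A\|\le M$, $0<\sigma\le M$ and $r\le(1-\kappa)d$.*

1. *If $1<\alpha<3$, then with high probability, uniformly on $\mathcal S$,*
$$|\hat s-\sigma^2|\le\frac{C}{(\log d)^2},\qquad \frac1d\sum_j|\hat a_j-a_j|\le\frac C{\log d}.$$
*Here $a$ is the vector of singular values of $A$, and both vectors are sorted.*
2. *There is $b>0$ such that every sequence of estimators $\tilde s(Y)$ satisfies*
$$\liminf_d\ \sup_{\mathcal S}\mathbb P\big(|\tilde s-\sigma^2|\ge b(\log d)^{-2}\big)\ge\tfrac12 .$$
3. *If $\alpha>3$, $A=0$ and $\sigma(1+\sqrt{c_\infty})<M$, there is $b>0$ such that $\hat s\le\sigma^2-b$ with high probability.*

**Theorem 4.3** (Distinct values). *Let $\nu$ be supported in $[0,L]$, and let $\xi>0$ be arbitrary. At every local minimizer $(a,s)$ of $J$, the vector $a$ has at most $C\log(2+1/(d\xi))$ distinct coordinates. Each nonzero coordinate is at least $d\xi/C$.*

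**Remark 4.4.** By Theorem 4.3, for large $d$ the count $\#\{j:\hat a_j>\xi\}$ used in [9] equals $\hat r$.

If $\xi=0$ and $\|Y\|\le M$, then the singular values of $Y$ together with $s=0$ give $J=0$. By [10, Theorem 1.1], the measure $T_s\rho_a$ determines $(\rho_a,s)$, so this is the only global minimizer up to order. Hence the $L^1$ term is needed even to estimate the noise.

## 5. Theory

### 5.1. Free Deterministic Equivalents as a Flow

For $s\in\mathbb R$ define
$$\varphi_s(w,g)=\Big(w(1+sg)^2+s(c-1)(1+sg),\ \frac g{1+sg}\Big).$$
This is the flow of the divergence-free vector field $(2wg+c-1,\,-g^2)$. Hence $\varphi_s\varphi_{s'}=\varphi_{s+s'}$, and $\varphi_s$ preserves $dw\wedge dg$.

**Lemma 5.1.** *Let $\rho=\rho_a$, $\mu=T_s\rho$ and $\omega=z(1-sG_\mu)^2-s(c-1)(1-sG_\mu)$. Then $\omega$ maps the upper half-plane injectively into itself, $\omega(z)-z$ is holomorphic at $\infty$, and*
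$$\varphi_{-s}(z,G_\mu(z))=(\omega(z),G_\rho(\omega(z))). \tag{5.1}$$
*For a variation of $\rho$ at fixed $s$,*
$$\dot G_\mu(z)=\omega'(z)\,\dot G_\rho(\omega(z)). \tag{5.2}$$
*On the line $\operatorname{Im}z=\gamma$ we have $\operatorname{Im}\omega\ge b$ and $|\omega'|+|\omega-z|\le C$, uniformly in $(a,s)$.*

*Proof.* Let $\Lambda(X)=\left(\begin{smallmatrix}0&X^*\\X&0\end{smallmatrix}\right)$. Let $(g_1,g_2)$ be the normalized traces of the two diagonal blocks of the resolvent of $\Lambda(A'+\sqrt s\,\mathsf C)$ at $\zeta=\sqrt z$. The fixed point equation in [9, §5.3] gives
$$g_1=v_2G_\rho(v_1v_2),\qquad v_1=\zeta-scg_2,\quad v_2=\zeta-sg_1 .$$
Since $g_1=\zeta G_\mu$ and $cg_2=\zeta G_\mu+(c-1)/\zeta$, this is (5.1) with $\omega=v_1v_2$.

The number $G_\rho(\omega)=G_\mu/(1-sG_\mu)$ has negative imaginary part, so $\operatorname{Im}\omega>0$. Applying $\varphi_s$ recovers $z$ from $\omega(z)$, which gives injectivity. Evaluating the invariant form $dw\wedge dg$ on the vectors $(1,G_\mu')$ and $(0,\dot G_\mu)$ gives (5.2). The mapping properties pass to limits of $(\rho,s,c)$, so the uniform bounds follow by compactness. ∎

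By (5.1), the function $G=G_{T_s\rho}$ satisfies $\partial_sG=-\partial_z(zG^2+(c-1)G)$. In terms of moments,
$$\partial_s m_n=n\Big[(c-1)m_{n-1}+\sum_{i=0}^{n-1}m_im_{n-1-i}\Big]. \tag{5.3}$$
This triangular system extends $T_s$ to a group of polynomial maps, indexed by $s\in\mathbb R$, on sequences with $m_0=1$. We identify a measure with its moments, and we integrate polynomials against sequences in the obvious way. The identities (5.1) and (5.2) remain valid for Laurent series at $\infty$. Note that $m_2-(1+1/c)m_1^2$ is invariant under $T_s$.

**Lemma 5.2.** *Let $|s|\le M^2$ and $|m_j|\le K^j$. Then $|(T_sm)_j|\le(C(K+|s|))^j$. Suppose also that $|m_j'-m_j|\le\delta K^j$ with $\delta\le1$. Then $(T_sm'-T_sm)_j=O(C_K^j\delta)$, and this difference agrees with its linearization at $m$ up to $O(C_K^j\delta^2)$.*

*Proof.* By (5.3), $(T_sm)_j$ is a polynomial in $s,m_1,\dots,m_j$ with nonnegative coefficients. It is therefore dominated by $m_j(T_{|s|}\delta_K)$, which gives the first bound. Apply that bound to $m+\zeta(m'-m)$ for complex $|\zeta|\le2/\delta$, and use Cauchy's estimates in $\zeta$. ∎

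### 5.2. Analysis of the Loss

For a signed measure $\eta$ of mass zero on $[0,L]$, put
$$\|\eta\|^2=\int(P_\gamma*\eta)(x)^2(1+x^2)\,dx .$$
Let $\mathcal R_0=[-2,L+2]\times[-\gamma/2,\gamma/2]\subset\mathbb C$. The maximum principle for $z^2G_\eta$ gives $\|\eta\|\le C\sup_{z\notin\mathcal R_0}|G_\eta(z)|$.

**Lemma 5.3.** *Let $\mu,\mu'$ be probability measures on $[0,L]$, and let $\eta=\mu-\mu'$.*

1. *We have $D(\mu,\mu')\asymp\|\eta\|^2$. Moreover $|G_\eta(z)|\le C\|\eta\|/(|\operatorname{Im}z|-\gamma)$ for $|\operatorname{Im}z|>\gamma$.*
2. *For each $\epsilon\in(0,1)$ there is a rectangle $\{|\operatorname{Re}z|\le R,\ |\operatorname{Im}z|\le\gamma'\}$ with $\gamma'<\gamma$, outside which $|G_\eta|\le C_\epsilon\|\eta\|^{1-\epsilon}$. In particular, $|m_j(\eta)|\le C_\epsilon^j\|\eta\|^{1-\epsilon}$.*

*Proof.* Both smoothed densities are comparable to $(1+x^2)^{-1}$, so their divergence is comparable to their $\chi^2$-distance. For $\operatorname{Im}z>\gamma$ we have
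$$G_\eta(z)=\int\frac{P_\gamma*\eta(x)}{z-i\gamma-x}\,dx .$$
This proves (1).

For (2), apply the two-constants theorem in $\{|\operatorname{Im}z|<2\gamma-\gamma'\}\setminus\mathcal R_0$. On the two lines use (1), and on $\partial\mathcal R_0$ use $|G_\eta|\le C$. If $\gamma'$ is close to $\gamma$ and $R$ is large, the harmonic measure of $\partial\mathcal R_0$ is at most $\epsilon$ outside the rectangle. ∎

**Lemma 5.4.** *The variable $d\sup_{z\notin\mathcal R_0}|G_\nu-G_{\mu_*}|$ is bounded in probability as $d\to\infty$, uniformly in $(A,\sigma)$.*

*Proof.* This is a standard estimate, and we recall the argument. Let $z$ range over a bounded subset of the upper half-plane, and put $\zeta=\sqrt z$. Write $O_*(x)$ for a quantity bounded by $Cx(\operatorname{Im}z)^{-C}$.

Let $g\in\mathbb C^2$ consist of the expected normalized traces of the diagonal blocks of $\mathsf R=(\zeta-\Lambda(Y))^{-1}$. Put $\eta_2(g)=(cg_2,g_1)$, and identify $\mathbb C^2$ with the block scalar matrices. By the Poincaré inequality, these traces have variance $O_*(d^{-2})$. Gaussian integration by parts then gives, in operator norm,
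$$(\zeta-t\eta_2(g)-\Lambda(A))\,\mathbb E\mathsf R=I+O_*(1/d).$$
In the real case the error also contains $(t/d)\,\mathbb E[\mathsf R_{\rm off}^{\top}\mathsf R]$, where $\mathsf R_{\rm off}$ consists of the off-diagonal blocks.

Thus the normalized block traces $g'$ of $(\zeta-t\eta_2(g)-\Lambda(A))^{-1}$ satisfy $g'=g+O_*(1/d)$. This matrix solves the FDE equation exactly at $\zeta'=\zeta+t\eta_2(g'-g)$. If $|\zeta'-\zeta|\le\operatorname{Im}\zeta/2$, uniqueness of the solution with negative imaginary part [11] shows that $g'$ is the FDE value at $\zeta'$. Hence $g$ is the FDE value at $\zeta$ up to $O_*(1/d)$. If $|\zeta'-\zeta|>\operatorname{Im}\zeta/2$, this bound is trivial.

Consequently $F=G_\nu-G_{\mu_*}$ satisfies $\mathbb E|F(z)|\le Cd^{-1}|\operatorname{Im}z|^{-n}$ on bounded sets, for a fixed integer $n$. Let $q(z)=((z+1)(z-L-1)/z^2)^n$. The integral of $|qF|$ over the boundary of $[-1,L+1]\times[-\gamma/4,\gamma/4]$ has expectation $O(1/d)$. When $\operatorname{supp}\nu\subset[0,L]$, Cauchy's formula for $qF$ in the exterior proves the lemma. ∎

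Let $\mathcal E$ be the event that $\operatorname{supp}\nu\subset[0,L]$ and $|G_\nu-G_{\mu_*}|\le k/d$ outside $\mathcal R_0$. It has high probability. On $\mathcal E$, comparison with the true parameter gives
$$\hat D+\lambda N(\hat\rho)\le Ck^2d^{-2}+\lambda N(\rho_*). \tag{5.4}$$

### 5.3. Gradient of the Loss

We call an atom of $\rho_a$ *simple* if its mass is $1/d$, and *multiple* otherwise.

**Lemma 5.5.** *Let $\operatorname{supp}\nu\subset[0,L]$. Let $(a,s)$ be a local minimizer of $J$, with divergence $D$ and with $\omega$ as in Lemma 5.1. There is a holomorphic function $\phi$ on the complement of $\omega(\{|\operatorname{Im}z|\ge\gamma\})$, real on $\mathbb R$, with the following properties.*

1. *$|\phi|\le C\sqrt D$ on bounded sets at a fixed positive distance from $\omega(\{|\operatorname{Im}z|\ge\gamma\})$.*
2. *The function $\theta(y)=\lambda/(2\sqrt y)+\phi(y)$ vanishes at every atom of $\rho_a$ in $(0,M^2)$. If $M^2$ is an atom, then $\theta(M^2)\le0$.*
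3. *$\theta'\ge0$ at every multiple atom in $(0,M^2)$.*

*Proof.* Put $y_j=a_j^2$. By (5.2), and because the smoothed density always has mass one, $\partial J/\partial y_j=\theta(y_j)/d$ with
$$\phi(y)=\frac1\pi\int\Big(\frac{P_\gamma*\nu}{P_\gamma*T_s\rho_a}(x)-1\Big)\operatorname{Im}\frac{\omega'(x+i\gamma)}{(\omega(x+i\gamma)-y)^2}\,dx .$$
Writing the imaginary part as a difference of the values at $x\pm i\gamma$ gives the holomorphic extension. The kernel is $O((1+x^2)^{-1})$, so (1) follows from Pinsker's inequality. Assertion (2) is the first-order condition.

For (3), replace two coordinates $y_i=y_j=y$ by $y\pm u$. The function $\theta$ depends continuously on $u$, together with its derivative near $y$. Hence $dJ/du=(2u/d)(\theta'(y)+o(1))$, which forces $\theta'(y)\ge0$. ∎

*Proof of Theorem 4.3.* The function $\Psi(x)=\lambda+2x\phi(x^2)$ is holomorphic and bounded by $\lambda+C$ on a fixed simply connected neighborhood of $[0,M]$. Also $\Psi(0)=\lambda$. By Jensen's formula, after a conformal map to the disc, $\Psi$ has at most $C\log(1+C/\lambda)$ zeros in $[0,M]$. Every coordinate in $(0,M)$ is such a zero.

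Every nonzero coordinate satisfies $\Psi(a_j)\le0$. Therefore
$$\lambda\le Ca_j\sqrt D\le Ca_j, \tag{5.5}$$
which is the second assertion. ∎

*Proof of Theorem 4.1(3).* On $\mathcal E$ we have $\hat D\le D(\nu,T_t\delta_0)\le C(\|A\|+k/d)^2$. Since $\lambda\ge1$, inequality (5.5) excludes nonzero coordinates when $\|A\|$ is small. ∎

### 5.4. Noise Power

*Proof of Theorem 4.2(1).* We work on $\mathcal E$ and put $\tau=t-\hat s$. Since $1<\alpha<3$, inequality (5.4) gives
$$\|\hat\mu-\mu_*\|\le d^{-b},\qquad N(\hat\rho)\le N(\rho_*)+d^{-b}. \tag{5.6}$$
By Lemmas 5.2 and 5.3,
$$|m_j(\hat\rho-T_\tau\rho_*)|+|m_j(T_{-\tau}\hat\rho-\rho_*)|\le C^jd^{-b}. \tag{5.7}$$

Let $W$ be the 1-Wasserstein distance between the images of two measures under $y\mapsto\sqrt y$. By Jackson's theorem, an even 1-Lipschitz function on $[-\sqrt L,\sqrt L]$ that vanishes at $0$ is within $C/n$ of an even polynomial of degree $2n$ with coefficients $O(C^n)$. Take $n$ to be a small multiple of $k$. Then (5.7) gives
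$$W(\hat\rho,T_\tau\rho_*)\le C/k\quad(\tau\ge0),\qquad W(T_{|\tau|}\hat\rho,\rho_*)\le C/k\quad(\tau<0).$$

Suppose that $\tau\ge0$. Take $A$ diagonal and nonnegative. The trace norm of $A+\sqrt\tau\,\mathsf C$ is at least the sum of the trace norms of its diagonal blocks of sizes $r\times r$ and $(p-r)\times(d-r)$. The first is at least the trace of that block, which is $dN(\rho_*)$. The second is at least $bd\sqrt\tau$, by the Marchenko–Pastur law and $d-r\ge\kappa d$. Hence
$$N(\rho_*)+b\sqrt\tau\le N(T_\tau\rho_*)\le N(\hat\rho)+C/k\le N(\rho_*)+C/k .$$

Suppose that $\tau<0$. For $x>0$ put $g=|G_{T_{|\tau|}\hat\rho}(-x^2)|$. In (5.1) we then have $\omega\le-x^2(1+|\tau|g)^2$, and so $g(1+|\tau|g)\le x^{-2}$. It follows that
$$\kappa-\frac C{kx}\le (T_{|\tau|}\hat\rho)([0,x^2])\le2x^2g\le\frac{2x}{\sqrt{|\tau|}} .$$
Choose $x$ to be a large multiple of $1/k$.

In both cases $\sqrt{|\tau|}\le C/k$. Weyl's inequality gives $W(T_s\rho,\rho)\le C\sqrt s$. Therefore $W(\hat\rho,\rho_*)\le C/k$. ∎

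*Proof of Theorem 4.2(2).* Put $t=M^2/2$, $y_0=t/100$ and $n=\lceil k\rceil$. By Markov's inequality for polynomials and the Hahn–Banach theorem, there is a signed measure $\eta=\eta_+-\eta_-$ on $[0,y_0]$ such that $\int f\,d\eta=f'(0)$ for all polynomials of degree at most $n$. Its total variation can be taken to be $V\le2n^2/y_0$. Choose $\Delta=b/k^2$ with $\Delta pV\le(1-\kappa)d/2$.

For $x\in[0,1]$, let $(y_i)$ be a Poisson process of intensity $\Delta p((1-x)\eta_++x\eta_-)$. Let $A=\sum_i\sqrt{y_i}\,u_iv_i^*$, with independent uniform unit vectors $u_i,v_i$, and let $\sigma^2=t+x\Delta$. With high probability there are at most $(1-\kappa)d$ terms, and the matrices with columns $u_i$ and $v_i$ have norm at most $3$. In that case $(A,\sigma)\in\mathcal S$.

Let $\mathbb P_x$ be the law of $Y$, and let $Q_y$ be the law of $\sqrt y\,uv^*+\sqrt t\,Z$. The covariance of $uv^*$ is that of $Z$ divided by $p$. Differentiating characteristic functions therefore gives
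$$\partial_x\mathbb P_x=\Delta p\;\mathbb Q_x*\Big(\partial_yQ_y|_{y=0}-\int Q_y\,\eta(dy)\Big),$$
where $\mathbb Q_x$ is the law of $A+\sqrt{x\Delta}\,Z$.

In $L^2(Q_0)$ the likelihood ratios $l_y=dQ_y/dQ_0$ satisfy
$$\langle l_y,l_{y'}\rangle=\mathbb E\exp\Big(\frac{\beta d}t\sqrt{yy'}\operatorname{Re}\langle uv^*,u'v'^*\rangle\Big)=\sum_jq_j(yy')^j,$$
where
$$0\le q_j\le\frac{(2d/t)^{2j}}{(2j)!}\,\frac{((2j-1)!!)^2}{(pd)^j}\le(2/t)^{2j}.$$
Hence
$$\Big\|\partial_yl_y|_{y=0}-\int l_y\,d\eta\Big\|_2^2=\sum_{j>n}q_j\,m_j(\eta)^2\le V^250^{-2n}.$$
The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is thus at most $d\,50^{-n}\to0$, while their noise powers differ by $\Delta$. Le Cam's two-point argument proves the claim. ∎

### 5.5. Exact Zeros

We now prove Theorem 4.1(1). The argument is deterministic on $\mathcal E$. We keep $\tau=t-\hat s$, which tends to zero by Theorem 4.2(1).

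The plan is as follows. A multiple atom of $\hat\rho$ very near zero gives the gradient $\theta$ two zeros near the origin. Omitting them, we build a minorant of $\sqrt y$ whose norm is much smaller than the bound for $\phi/\lambda$. This minorant shows that shrinkage has gained almost nothing in $N$. Only the noise term in (5.4) is then left to pay for such atoms.

Since $\tau$ may be negative, we first represent $T_\tau\rho_*$ by a contour integral. Put $(\Phi(w),\Gamma(w))=\varphi_\tau(w,G_{\rho_*}(w))$. Let $\varrho$ be small, with $|\tau|=o(\varrho^2)$ and $d^{-\kappa}=o(\varrho)$. For $f$ holomorphic in the $2\varrho$-neighborhood of $\{0\}\cup E$, define
$$\mathcal L(f)=\frac1{2\pi i}\oint f(\Phi)\,\Gamma\,\Phi'\,dw=\mathcal L_0(f)+\mathcal L_+(f).$$
The two terms come from the curves at distance $\varrho$ from $0$ and from $E$, respectively. Moving the contour to infinity shows that $\mathcal L(w^j)=m_j(T_\tau\rho_*)$.

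As a function of a complex variable $|\tau|\le b\varrho^2$, the integral is holomorphic and is $O(\varrho^{-1}\sup|f|)$. Its derivative at $\tau=0$ is
$$\iint\frac{xf'(x)-yf'(y)}{x-y}\,\rho_*(dx)\rho_*(dy)+(c-1)\int f'\,d\rho_* .$$
Put $n_0=\rho_*(\{0\})=1-r/d$ and $c_0=n_0(n_0+c-1)\ge\kappa^2$. With suprema taken over the respective neighborhoods, we obtain
$$\mathcal L_+(f)=\int_{y>0}f\,d\rho_*+O(|\tau|\varrho^{-3}\sup|f|), \tag{5.8}$$
$$\mathcal L_0(f)=n_0f(0)+c_0\tau f'(0)+O(\tau^2\varrho^{-5}\sup|f|), \tag{5.9}$$
$$\mathcal L_+(\sqrt w)=N(\rho_*)+c_1\tau+O(\tau^2),\qquad 0\le c_1\le C. \tag{5.10}$$

**Lemma 5.6.** *There are constants $y_*>0$ and $b_1\in(0,\kappa)$ such that*
$$|\tau|+|\hat\rho([0,y_*])-n_0|+\int_{[0,y_*]}\sqrt y\,d\hat\rho\le d^{-b_1}.$$

*Proof.* Fix $y_*$ with $5y_*<\min(E\cup\{M^2\})$. The polynomial $(1-(y-3y_*/2)^2/L^2)^n$ is nonnegative on $[0,L]$. Its minimum on $[y_*,2y_*]$ exceeds its modulus on a fixed complex neighborhood of $\{0\}\cup E$ by a factor $e^{bn}$. By (5.7),
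$$\hat\rho([y_*,2y_*])\le Ce^{-bn}+C^nd^{-b}.$$
For $n$ a small multiple of $k$, this is at most a negative power of $d$.

Let $f$ be a fixed function holomorphic near $I=[0,y_*]\cup[2y_*,M^2]$. By the Bernstein–Walsh theorem, it is approximated within $Ce^{-bn}$ on a complex neighborhood of $I$ by polynomials of degree $n$ with coefficients $O(C^n)$. Taking $n$ to be a smaller multiple of $k$ gives $\int_If\,d\hat\rho=\mathcal L(f)+O(d^{-b})$.

Apply this to $1$ and $y$ on the first component, and to $\sqrt y$ on the second, each extended by zero. With (5.6), (5.9) and (5.10), and up to errors $O(\tau^2+d^{-b})$, we get
$$\hat\rho([0,y_*])=n_0,\qquad\int_{[0,y_*]}y\,d\hat\rho=c_0\tau,\qquad\int_{[0,y_*]}\sqrt y\,d\hat\rho\le-c_1\tau .$$
The second relation bounds $\tau$ from below. The second and third together bound it from above. Since $\tau\to0$, we obtain $|\tau|=O(d^{-b})$, and the lemma follows. ∎

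By Lemma 5.6, the mass of $(d^{-b_1},y_*]$ is at most $d^{-b_1/2}$. By Theorem 4.3, the simple atoms have total mass $O(k/d)$. Thus Theorem 4.1(1) is a consequence of the following.

**Proposition 5.7.** *The multiple atoms of $\hat\rho$ in $(0,d^{-b_1}]$ have total mass at most $k^3d^{(4\alpha-11)/3}$ for large $d$.*

*Proof.* It suffices to consider a sequence of outcomes in $\mathcal E$ along which $\rho_*$ converges weakly. Constants may depend on this sequence.

Let $y_1<\dots<y_m$ be the multiple atoms in $(0,M^2)$. We have $m\le Ck$, and we may assume $y_1\le d^{-b_1}$. Put $\delta=\sqrt{\hat D}+k/d$. We write $X\preceq X'$ for $X\le d^{o(1)}X'$.

**Step 1: Test functions.** The maps $\omega$ for $(\rho_*,t)$ and $\hat\omega$ for $(\hat\rho,\hat s)$ have a common limit $\omega_\infty$. Take the rectangle of Lemma 5.3 for $\epsilon=b_1$, with $R$ large. Enlarge it slightly twice, to $\mathcal R\Subset\mathcal R'$, staying inside the strip $|\operatorname{Im}z|<\gamma$.

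By (5.1), $\omega_\infty$ is conformal on the exterior of $\mathcal R$ and omits $[0,M^2]$. Let $\Omega$ be the Jordan domain bounded by $\omega_\infty(\partial\mathcal R')$. It is symmetric about $\mathbb R$, and $\Omega\cap\mathbb R$ is an interval with left endpoint $-v_0<0$ that contains $[0,M^2]$. By Lemma 5.5, $|\phi|\le C\delta$ on $\overline\Omega$.

For $f$ holomorphic in $\Omega$,
$$\int f\,d\hat\rho=\frac1{2\pi i}\oint_{\partial\mathcal R}f(\hat\omega)\,G_{\hat\rho}(\hat\omega)\,\hat\omega'\,dz .$$
The pair $(\hat\omega,G_{\hat\rho}(\hat\omega))$ in this formula is $\varphi_{-\hat s}(z,G_{\hat\mu})$. Replacing it by $\varphi_{-\hat s}(z,G_{\mu_*})=\varphi_\tau(\omega,G_{\rho_*}(\omega))$ turns the integral into $\mathcal L(f)$. By Lemma 5.3, the two pairs differ by $O(\delta^{1-b_1})$ near $\partial\mathcal R$. Hence there is a fixed compact set $\Omega_0\subset\Omega$ such that
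$$\Big|\int f\,d\hat\rho-\mathcal L(f)\Big|\le Cd^{b_1}\delta\,\sup_{\Omega_0}|f|. \tag{5.11}$$

**Step 2: Zeros of the gradient.** Let $\psi$ be a conformal map of $\Omega$ onto the unit disc that is real and increasing on $\Omega\cap\mathbb R$. For $y\in[0,M^2]$ put
$$B_y(w)=\frac{\psi(y)-\psi(w)}{1-\psi(y)\psi(w)} .$$
Then $|B_y|=1$ on $\partial\Omega$, and $|B_y(w)|\asymp|w-y|$ on $\overline\Omega$. For $0<v<v_0$, the number $B_y(-v)$ is positive and increases with both $y$ and $v$. Let $B=\prod_iB_{y_i}^2$.

The function $\theta$ of Lemma 5.5 has at least $2i$ zeros in $(0,y_i]$, counted with multiplicity. To see this, divide $\theta$ by $(y-y_j)^2$ for each $j\le i$ with $\theta'(y_j)=0$. The quotient is positive near $0$ and crosses zero upward at each remaining $y_j$. It must therefore cross downward before each of them.

Let $z_1\le\dots\le z_{2m}$ be the first $2m$ positive zeros of $\theta$, and put $B^*=\prod_jB_{z_j}$. Then $0<B^*(-v)\le B(-v)$. The function $\theta/B^*$ is holomorphic in $\Omega\setminus(-v_0,0]$. Its jump across the slit has constant phase and modulus $\lambda/(\sqrt v\,B^*(-v))$. Cauchy's theorem gives
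$$\int_0^{v_0}\frac{dv}{\sqrt v\,B(-v)}\le\frac1\lambda\oint_{\partial\Omega}|\theta|\,|dw|\le C(1+\delta/\lambda). \tag{5.12}$$

Let $m'$ be the number of $y_i$ below $1/k$, and let $B^\circ=\prod_{i>m'}B_{y_i}^2$. For $v\le1/k$ we have $B(-v)\le(C/k)^{2m'}$. So (5.12) implies $m'=O(k/\log k)$.

On $|w|\le k^{-3}$ the logarithmic derivative of $B^\circ$ is $O(k^2)$, and hence $|B^\circ(w)|\asymp B^\circ(0)$ there. In particular $B(-v)\le Cy_1^2B^\circ(0)$ for $v\le y_1$. Restrict the integral in (5.12) to $v\le y_1$. The resulting lower bound tends to infinity, so the term $1$ on the right can be dropped. We obtain
$$1\le\frac1{B^\circ(0)}\le Cy_1^{3/2}\,\frac\delta\lambda . \tag{5.13}$$

**Step 3: Smallness near $E$.** Take $\varrho=d^{-b_1/4}$, and let $U$ be the $2\varrho$-neighborhood of $E$. Fix an even integer $n$ with $\varrho^n\le d^{-2}$. Put
$$Q=B_{M^2}^2\prod_eB_e^n,\qquad f=B_0^nQB,$$
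where $e$ runs over the isolated points of $E$.

We have $|f|\le1$ on $\Omega$ and $f\ge0$ on $\Omega\cap\mathbb R$. Also $f$ vanishes at every multiple atom, so $\int f\,d\hat\rho\le Ck/d$. By (5.9), $\mathcal L_0(f)=O(d^{-2})$. Thus (5.11) gives $|\mathcal L_+(f)|\le Cd^{b_1}\delta$.

Let $E_1$ be the union of the nondegenerate intervals of $E$, and put $X=\max(\sup_{E_1}f,\,1/d)$. In $\Omega\setminus E_1$, the harmonic measure of $\partial\Omega$ at $w$ is $O(\operatorname{dist}(w,E_1)^{1/2})$. By the two-constants theorem, $|f|\le CX$ within distance $k^{-2}$ of $E_1$. Hence $|f|\le CX$ on $U$, and $|f'|\le Ck^2X$ on $E_1$.

If $X>1/d$, it follows that $f\ge X/2$ on an interval of length $k^{-3}$ in $E_1$. Regularity and (5.8) then give
$$\mathcal L_+(f)\ge\big(\tfrac12k^{-1/\kappa}-Cd^{-b_1/4}\big)X .$$
So in every case $\sup_U|f|\preceq d^{b_1}\delta$.

Now define
$$S=\frac{QB^\circ}{Q(0)B^\circ(0)},\qquad h=\frac{d^{b_1}\delta}{B^\circ(0)} .$$
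The factors of $f$ omitted in $S$ have a product of modulus at least $b^{\,n+2m'}=d^{-o(1)}$ on $U$. Also $Q(0)\ge b$. Together with (5.13), this gives
$$\sup_U|S|\preceq h,\qquad d^{b_1}\delta\sup_\Omega|S|\le Ch,\qquad h\le Cd^{-b_1/2}\delta^2/\lambda. \tag{5.14}$$
Moreover $S\ge0$ on $\Omega\cap\mathbb R$, $S(-v)\ge S(0)=1$, and $|S(w)|\asymp1$ for $|w|\le k^{-3}$.

Apply (5.11) to $wS(w)$, whose integral against $\hat\rho$ is nonnegative. Use (5.8) on $U$, and (5.9) with radius $k^{-3}/4$. This yields $c_0\tau+O(\tau^2k^C)\ge-d^{o(1)}h$. Therefore
$$\max(-\tau,0)\preceq h. \tag{5.15}$$

**Step 4: A minorant of the square root.** Define
$$\Theta(w)=\frac{wS(w)}\pi\int_0^{v_0}\frac{dv}{\sqrt v\,(w+v)S(-v)},\qquad\Pi(w)=\sqrt w-\Theta(w).$$
Then $\Theta\ge0$ on $[0,M^2]$ and $\sup_U|\Theta|\preceq h$. Restricting the integral to $v\le y$ shows that $\Theta(y)\ge b\sqrt y$ for $0<y\le d^{-b_1}$.

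Since $\sqrt w=\frac w\pi\int_0^\infty v^{-1/2}(w+v)^{-1}dv$, we have
$$\Pi(w)=\frac w\pi\int_0^{v_0}\frac{1-S(w)/S(-v)}{\sqrt v\,(w+v)}\,dv+\frac w\pi\int_{v_0}^\infty\frac{dv}{\sqrt v\,(w+v)} .$$
This formula shows that $\Pi$ is holomorphic in $\Omega$, with $\sup_{\Omega_0}|\Pi|\le C\sup_\Omega|S|$. It also gives $|\Pi(w)|\le Ck^3|w|$ for $|w|\le k^{-3}/2$. Finally, $S(-v)\ge1$ implies $\Pi'(0)\ge2/(\pi\sqrt{v_0})$.

By (5.8), (5.9) and (5.10),
$$\mathcal L(\Pi)=N(\rho_*)+\tau\big(c_0\Pi'(0)+c_1+O(|\tau|k^C)\big)+O(d^{o(1)}h).$$
The coefficient of $\tau$ lies between $0$ and $Ck^3$. By (5.15), $\mathcal L(\Pi)\ge N(\rho_*)-d^{o(1)}h$. Now (5.11) and (5.14) give
$$N(\hat\rho)=\int\Theta\,d\hat\rho+\int\Pi\,d\hat\rho\ge\int\Theta\,d\hat\rho+N(\rho_*)-o(\delta^2/\lambda).$$
Insert this in (5.4), and absorb the last term. We obtain
$$\delta\le\frac{Ck}d,\qquad\int\Theta\,d\hat\rho\le\frac{Ck^2}{d^2\lambda}.$$

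By (5.13), $\sqrt{y_1}\ge b(\lambda d/k)^{1/3}$. At each multiple atom in $(0,d^{-b_1}]$ we have $\Theta\ge b\sqrt{y_1}$. Their total mass is therefore at most
$$\frac{Ck^2}{d^2\lambda}\Big(\frac k{\lambda d}\Big)^{1/3}=Ck^{7/3}d^{(4\alpha-11)/3}.$$
This proves the proposition, and with it Theorem 4.1(1). ∎

### 5.6. Pure Noise and Sharpness

Let $A=0$, so that $\mu_*=T_t\delta_0$ is a Marchenko–Pastur law. Put $\Phi_s(w)=(w+s)(w+cs)/w$ and $r_0=t\sqrt c$. Define the shifted Chebyshev polynomials $F_j^s$ by $F_0^s=1$ and
$$F_j^s(\Phi_s(w))=w^j+(cs^2/w)^j\qquad(j\ge1).$$
Their generating function is
$$\frac{\Phi_s'(w)}{\Phi_s(w)-x}=\sum_{j\ge0}F_j^s(x)\,w^{-j-1}. \tag{5.16}$$

**Lemma 5.8.** *Let $0\le s\le M^2$ and $\tau=t-s$. Suppose that $|m_j(T_s\rho-\mu_*)|\le C^j\delta$ for all $j$, where $\delta\le1$. Then, with a larger constant independent of $\tau$,*
$$|m_j(\rho-T_\tau\delta_0)|\le C^j\delta,\qquad\int F_j^t\,d(T_s\rho-\mu_*)=\int F_j^\tau\,d(\rho-T_\tau\delta_0)+O(C^j\delta^2).$$

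*Proof.* By Lemma 5.2, it only remains to identify the linearization of $T_s$ at $T_\tau\delta_0$. At that point $\omega\circ\Phi_t=\Phi_\tau$. So (5.2) reads $\Phi_t'\,\dot G_\mu(\Phi_t)=\Phi_\tau'\,\dot G_\rho(\Phi_\tau)$. Compare coefficients using (5.16). ∎

We use the central limit theorem of Bai and Silverstein [2], in the Chebyshev form found in [4, 12]. It says that the variables $d\int F_j^t\,d(\nu-\mu_*)$, $j\ge1$, converge jointly in law to independent normal variables $X_j$. Their variances are $(2/\beta)jr_0^{2j}$ and their means are $O(r_0^j)$. In limiting objects, $c$ is read as $c_\infty$.

*Proof of Theorem 4.1(2).* Let $\omega$ be the branch of $\Phi_t^{-1}$ with $|\omega|>r_0$, and put $e_j=\omega'\omega^{-j-1}$. By (5.16), a signed measure $\eta$ of mass zero satisfies $G_\eta=\sum_{j\ge1}(\int F_j^t\,d\eta)\,e_j$ near infinity. Let $|\cdot|_\infty$ denote the supremum norm outside a slight enlargement of $\mathcal R_0$.

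By Lemma 5.4 and Montel's theorem, $d(G_\nu-G_{\mu_*})$ is tight for this norm. It therefore converges in law to $\sum_jX_je_j$. This series converges almost surely in norm, because $|\omega|\ge r_0+b$ on the region considered. By independence, its support contains every real multiple of $e_2$. So for each fixed $K\ge1$, the event
$$\mathcal E_K=\mathcal E\cap\big\{|d(G_\nu-G_{\mu_*})+cKe_2|_\infty<1\big\}$$
has probability bounded away from zero. We show that $\hat r>d/3$ on $\mathcal E_K$ when $K$ is large.

**A competitor of full rank.** Let $u=(K/d)^{1/2}$ and $\mu'=T_{t-u}\delta_{cu}$. Then $\mu'=T_tm$ with $m=T_{-u}\delta_{cu}$. By (5.3) and Lemma 5.2,
$$m_1=0,\qquad m_2=-cu^2,\qquad m_j=O((Cu)^j).$$
Thus $G_m(w)=w^{-1}-cu^2w^{-3}+O(u^3)$ for $|w|\ge r_0/2$.

Since $G_{\mu'}-G_{\mu_*}\to0$ uniformly outside $\mathcal R_0$, the relation (5.1) between $\mu'$ and $m$ continues analytically to that region. The implicit function theorem and (5.2) give $|G_{\mu'}-G_{\mu_*}+cu^2e_2|_\infty=O(u^3)$. As $\lambda\le d^{-7/4}$, on $\mathcal E_K$ and for large $d$ we obtain
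$$\hat D\le D(\nu,\mu')+\lambda\sqrt{cu}\le CK^{1/4}d^{-2}, \tag{5.17}$$
with $C$ independent of $K$.

For a large constant $R$, independent of $K$, define
$$\ell(\eta)=\sum_{j\ge0}(-R^{-2})^j\int F_{2j+2}^t\,d\eta=\operatorname{Re}\big[w^3\Phi_t'(w)G_\eta(\Phi_t(w))\big]_{w=iR}.$$
By Lemma 5.3(1), $|\ell(\eta)|\le C\|\eta\|$. Hence (5.17) gives, for large $K$,
$$d\,\ell(\hat\mu-\mu_*)\le-cK+CK^{1/8}<-1. \tag{5.18}$$

**Low rank cannot achieve (5.18).** Suppose that $\hat r\le d/3$. Write $\tau=t-\hat s$ and $\hat m_j=m_j(\hat\rho)$. By the Cauchy–Schwarz inequality, $3\hat m_1^2\le\hat m_2$.

Since $\|\hat\mu-\mu_*\|\le Ck/d$, Lemmas 5.3 and 5.8 apply with $\delta=d^{-9/10}$. They give
$$\hat m_1=c\tau+O(\delta),\qquad\hat m_2=c(c+1)\tau^2+O(\delta).$$
As $c(c+1)\le2c^2$, it follows first that $\tau^2=O(\delta)$, and then that $c(c+1)\tau^2\le\frac23\hat m_2+O(\delta^{3/2})$.

The coefficients of $F_j^\tau(y)-y^j$ are $O(C^j|\tau|)$. Summing the expansions of Lemma 5.8, we obtain for large $R$
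$$\ell(\hat\mu-\mu_*)=\int\frac{y^2}{1+y^2/R^2}\,d\hat\rho-c(c+1)\tau^2+O(\delta^{3/2})\ge-C\delta^{3/2}.$$
Since $\delta^{3/2}=o(1/d)$, this contradicts (5.18). ∎

*Proof of Theorem 4.2(3).* With high probability $\|Y\|\le M$, so the exact fit of Remark 4.4 is admissible. It gives $\hat D\le M\lambda$. Since $\alpha>3$, Lemma 5.3 with small $\epsilon$ shows that, on $\mathcal E$ and for some $b\in(0,1)$,
$$|m_j(\hat\mu-\nu)|\le C^jd^{-1-b},\qquad|m_j(\nu-\mu_*)|\le C^jk/d. \tag{5.19}$$

Let $\tau>0$ be a small constant, to be chosen last, and suppose that $\hat s\ge s:=t-\tau$. Then $\rho=T_{\hat s-s}\hat\rho$ is a probability measure on $[0,L]$ with $T_s\rho=\hat\mu$. By Lemma 5.8,
$$m_j(\rho)\le(C\tau)^j+C_1^jk/d,$$
where $C_1\ge1$ does not depend on $\tau$. We show that this confines a certain linear statistic to an interval much shorter than its fluctuations.

Let $f(y)=y^j(1-y/L)^{Kj}$, of degree $n=(K+1)j$. Expand $f=\sum_{i\le n}u_iF_i^\tau$. The $u_i$ are Laurent coefficients of $f\circ\Phi_\tau$, so $|u_i|\le C^n$. Put
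$$g=\sum_{i\ge1}u_iF_i^t,\qquad V=\max_{i\ge1}|u_i|r_0^i .$$
For small $\tau$ we have $|F_i^\tau|\le2r_0^i$ at both $0$ and $-r_0/2$. Therefore
$$4nV\ge|f(-r_0/2)-f(0)|=(r_0/2)^j\big(1+r_0/(2L)\big)^{Kj}.$$
Fix the integer $K$ so that $V\ge(4C_1)^j$ for large $j$. Next take $j$ to be such a small multiple of $k$ that all the factors $C^n$ here are at most $d^{b/2}$. Finally, take $\tau$ so small that $d(C\tau)^j\le1$.

Since $0\le f\le y^j$ on $[0,L]$, Lemma 5.8 and (5.19) give
$$\Big|\operatorname{Tr}g(Y^*Y)-d\int g\,d\mu_*\Big|<2C_1^jk. \tag{5.20}$$
The polynomial $g$ is deterministic. It remains to show that (5.20) has vanishing probability.

Choose a fixed smooth cutoff $\chi$ equal to $1$ near the limiting support of $\mu_*$. Take its support so small that on it $F_i^t$ and its first two derivatives are $O(r_0^i(3/2)^{i/(K+1)})$. Then $\|\chi g\|_{C^2}\le C2^jV$. With high probability, all eigenvalues of $Y^*Y$ lie in the interior of $\{\chi=1\}$.

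Regard $X=\operatorname{Tr}(\chi g)(Y^*Y)$ as a function of a standard Gaussian vector $\mathbf x\in\mathbb R^{\beta pd}$. The measure $x\,\mu_*(dx)$ is a multiple of a semicircle law, for which the derivatives of the $F_i^t$ are orthogonal. Hence
$$\int xg'(x)^2\,d\mu_*=t^{-1}\sum_ii^2u_i^2r_0^{2i}\ge V^2/t .$$
By (5.19), with high probability $|\nabla X|^2=(4t/\beta)\int xg'(x)^2\,d\nu\ge V^2$.

Apply the divided-difference formula for the second derivative of a trace to $\Lambda(Y)$. It bounds the operator norm of $\nabla^2X$ by $C\|\chi g\|_{C^2}/d$. Therefore $\mathcal NX:=\mathbf x\cdot\nabla X-\Delta X$ satisfies
$$\mathbb E(\mathcal NX)^2=\mathbb E|\nabla X|^2+\mathbb E\|\nabla^2X\|_{\rm HS}^2\le C4^jV^2 .$$
For $x_0\in\mathbb R$ and $l>0$, let $\bar X$ be $X-x_0$ truncated to $[-l,l]$. Gaussian integration by parts gives
$$\mathbb E\big[\mathbf 1_{|X-x_0|<l}\,|\nabla X|^2\big]=\mathbb E[\bar X\,\mathcal NX]\le Cl\,2^jV .$$
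Take $x_0=d\int g\,d\mu_*$ and $l=2C_1^jk$. The probability of (5.20) is then at most $Ck2^{-j}+o(1)$, which tends to zero. ∎

## 6. Conclusion

The $L^1$ term in the Cauchy noise loss selects the noise power, merges the singular values into logarithmically many groups, and creates exact zeros. The zeros need a larger weight than the noise power does. For $11/4\le\alpha<3$, the noise power is estimated at the optimal rate and the singular values are estimated consistently, yet the rank can be wrong by $d/3$.

Three points remain open. Theorems 4.1 and 4.2 concern global minimizers, and we do not prove that the stochastic algorithm of [9] reaches one. We do not know whether condition (3) of Definition 3.2 can be removed from Theorem 4.1(1). Finally, we have not decided the endpoint $\alpha=3$ for the noise power.
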